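# Structural Design via a Single Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Ben-Tal and Nemirovski: two semidefinite formulations of the Structural Design problem, one using the assembled stiffness matrix and the other using internal forces, admit exactly the same designs and compliance bounds. The proof consists of one Gram factorization and one reflection. It covers arbitrary data, including singular stiffness matrices and matrix-valued loads, and needs no equilibrium displacement, Schur complement or minimization. For completeness we also prove two accompanying results: the semidefinite description of compliance, for a nonempty convex set of admissible displacements, and the passage to the reduced dual, for a strictly feasible primal that is bounded below.

## 1 Structural Design: the setting

Take an elastic structure with $M$ degrees of freedom, built of $N$ elements, such as the bars of a truss or the cells of a mesh. A *design* $t=(t_1,\dots,t_N)$ assigns to element $l$ a positive semidefinite $n_l\times n_l$ matrix $t_l$. Given $M\times n_l$ matrices $b_{lj}$, the stiffness matrix of the design is

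$$\mathcal Q(t)=\sum_{l=1}^N\sum_{j=1}^S b_{lj}t_lb_{lj}^T=B\,\Theta(t)B^T, \tag{1}$$

where

$$B=[b_{11},\dots,b_{1S},\dots,b_{N1},\dots,b_{NS}],\qquad \Theta(t)=\mathrm{Diag}(\underbrace{t_1,\dots,t_1}_{S},\dots,\underbrace{t_N,\dots,t_N}_{S}).$$

If displacements are confined to a set $W\subset\mathbf R^M$, the (doubled) compliance under a load $f$ is

$$\mathrm{compl}(f;t)=\sup_{w\in W}\,[2f^Tw-w^T\mathcal Q(t)w].$$

One seeks a design with the least worst-case compliance over a given set of loads.

**The stiffness formulation.** Ben-Tal and Nemirovski [1] bring multi-load design with polyhedral $W$, and obstacle-free design for an ellipsoid of loads, to a common semidefinite form. Its variables are $t$, a real $s$ and a vector $z$. Put

$$A_i=sI_{p_i}+D_iz+d_i,\qquad F_i=E_iz+e_i,\qquad i=1,\dots,k.$$

Here the linear maps $D_i,E_i$ and the matrices $d_i,e_i$ are given, $A_i$ is symmetric of order $p_i$, and $F_i$ is $M\times p_i$. With $\succeq0$ denoting positive semidefiniteness, the program is

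$$
(P)\qquad
\begin{array}{ll}
&\text{minimize } s\ \text{ subject to}\\[2pt]
(i)&\begin{pmatrix}A_i&F_i^T\\ F_i&\mathcal Q(t)\end{pmatrix}\succeq0,\quad i=1,\dots,k;\\[8pt]
(ii)&t_l\succeq0,\quad l=1,\dots,N;\\
(iii)&\underline\rho_l\le\mathrm{Tr}(t_l)\le\overline\rho_l,\quad l=1,\dots,N;\\
(iv)&\sum_l\mathrm{Tr}(t_l)\le v;\\
(v)&z\ge0.
\end{array}
$$

**The force formulation.** The program $(P^+)$ has additional variables $q^i_{lj}$, of size $n_l\times p_i$, which represent internal forces. Stack them into a matrix $q^i$, in the order of the blocks of $B$. Then $(P^+)$ is $(P)$ with $(i)$ replaced by

$$(i^+)\qquad \begin{pmatrix}A_i&(q^i)^T\\ q^i&\Theta(t)\end{pmatrix}\succeq0,\qquad Bq^i=F_i,\qquad i=1,\dots,k.$$

Theorem 4.1 of [1] says that the feasible set of $(P)$ is the projection of the feasible set of $(P^+)$. This is the theorem we reprove.

**Earlier work.** The difficult direction is to produce the forces. The proof in [1] first shows that the possibly singular system $\mathcal Q(t)R=F_i$ is solvable, and defines the forces from $R$. It then minimizes the quadratic form in $(i^+)$ over the element variables and identifies the minimum with a value of the form in $(i)$. Block notation shortens these steps but does not remove them. See [2, Section 4.8] for a textbook account of the subject. The closely related arrow decompositions of Kočvara [5, Theorem 3] and Handa et al. [4, Theorem 3] also start from $R$ and finish with a Schur complement, a generalized one in [4].

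The theorem can also be deduced from the classical description of positive semidefinite block matrices by contractions [3, Proposition 5.4]. That description contains the difficulty, however. Its proof in [3] uses minimal square roots and isometries between their ranges.

We borrow two known ideas. Gluing Gram representations by an orthogonal map is standard in matrix completion; see Laurent and Varvitsiotis [6, Lemma 2] and the references there. Exchanging two families of vectors by a reflection is the block form of Householder's construction; see Schreiber and Parlett [7]. Our contribution is to combine them for the present theorem. We factor the constraints $(i)$ and $(ii)$ *jointly*, so that the two families to be glued are orthogonal to each other, and the gluing map can then be written down at once. No result of the cited papers is used in this proof.

Sections 2 and 3 contain the whole proof. Section 4, which is independent of them, links $(P)$ to compliance and to the third formulation of [1]. Section 5 identifies the forces that the reflection produces.

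## 2 Gram reformulation of the constraints

**Notation and conventions.** We write $\mathbf S^p$ for the real symmetric $p\times p$ matrices and $\mathbf L^{m,p}$ for the real $m\times p$ matrices. For matrices $X_1,\dots,X_r$ with equally many rows, $\mathrm{Gram}(X_1,\dots,X_r)$ is the block matrix with blocks $X_a^TX_b$. A symmetric block matrix is positive semidefinite exactly when it has this form: partition the columns of its square root.

**The key step** is the following.

**Proposition 2.1** *Let $A\in\mathbf S^p$, $\Theta\in\mathbf S^n$, $F\in\mathbf L^{M,p}$ and $B\in\mathbf L^{M,n}$. The conditions*

$$C\equiv\begin{pmatrix}A&F^T\\ F&B\Theta B^T\end{pmatrix}\succeq0,\qquad\Theta\succeq0 \tag{2}$$

*hold if and only if there is $q\in\mathbf L^{n,p}$ with*

$$C^+\equiv\begin{pmatrix}A&q^T\\ q&\Theta\end{pmatrix}\succeq0,\qquad Bq=F. \tag{3}$$

**Proof.** "If" part: write $C^+=\mathrm{Gram}(U,Y)$. Then $C=\mathrm{Gram}(U,YB^T)$ and $\Theta=\mathrm{Gram}(Y)$.

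"Only if" part: write $\mathrm{Diag}(C,\Theta)=\mathrm{Gram}(U,V,Y)$ and put $X=YB^T$. Then $X^TX=B\Theta B^T=V^TV$ and $V^TX=0$, so

$$(X+V)^T(X-V)=0.$$

Let $H$ be the orthogonal reflection equal to $I$ on the column space of $X+V$ and to $-I$ on its orthogonal complement. Adding $H(X+V)=X+V$ and $H(X-V)=V-X$ gives $HX=V$. Now $q=(HY)^TU$ satisfies

$$C^+=\mathrm{Gram}(U,HY)\succeq0,\qquad Bq=(HX)^TU=V^TU=F.\qquad\blacksquare$$

Geometrically, for every $w$ the vectors $Xw$ and $Vw$ are adjacent sides of a square, and $H$ exchanges them by reflecting in the diagonal.

## 3 From stiffness to forces

**Theorem 3.1** (Ben-Tal and Nemirovski [1, Theorem 4.1]) *For arbitrary data, $(t,z,s)$ is feasible for $(P)$ if and only if there exist $q^1,\dots,q^k$ such that $(t,z,s,q^1,\dots,q^k)$ is feasible for $(P^+)$.*

**Proof.** The constraints $(ii)$–$(v)$ are common to both programs, and $(ii)$ gives $\Theta(t)\succeq0$. By (1), Proposition 2.1 applied to $A_i,\Theta(t),F_i,B$ makes the $i$-th constraint in $(i)$ equivalent to the existence of $q^i$ satisfying the $i$-th pair of constraints in $(i^+)$. No other constraint involves $q^i$. ■

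The proof assumes neither strict feasibility nor any rank condition. In particular, designs in which elements vanish and $\mathcal Q(t)$ is singular need no separate treatment.

## 4 From compliance to primal, from primal to dual

Two further results of [1] complete the chain of formulations. We prove them by standard arguments.

**From compliance to primal.** The constraints $(i)$ originate in the following statement.

**Proposition 4.1** *Let $W$ be nonempty and convex, and let $\mathcal Q(t)\succeq0$. Then $\mathrm{compl}(f;t)\le s$ if and only if there exist $\nu\in\mathbf R^M$ and $\mu\in\mathbf R$ such that $\nu^Tw\le\mu$ on $W$ and*

$$\begin{pmatrix}s-\mu&(f-\frac12\nu)^T\\ f-\frac12\nu&\mathcal Q(t)\end{pmatrix}\succeq0. \tag{4}$$

**Proof.** Put $g(w)=s-2f^Tw+w^T\mathcal Q(t)w$. The bound on compliance means that $g\ge0$ on $W$. By evaluation at $(1,-w)$, homogeneity and continuity, (4) means that $g(w)\ge\mu-\nu^Tw$ for all $w\in\mathbf R^M$. This gives the "if" part.

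Conversely, let $g\ge0$ on $W$. The open convex set $\{(w,\tau):\tau>g(w)\}$ is disjoint from $W\times\{0\}$. Separating the two sets, we get $\nu,\lambda,\mu$ with $\nu^Tw\le\mu$ on $W$ and $\nu^Tw+\lambda\tau>\mu$ whenever $\tau>g(w)$. Taking $w\in W$ shows that $\lambda>0$. Scale to $\lambda=1$ and let $\tau\downarrow g(w)$. ■

In [1, Proposition 2.1] the off-diagonal block is printed as $f+\frac12\nu$, and this sign must be reversed. For example, with $W=(-\infty,0]$, $\mathcal Q=1$ and $f=-1$ the compliance is $1$, yet the printed inequality holds with $s=\mu=0$, $\nu=2$. The correction affects only the data $E_i$ of $(P)$.

**From primal to dual.** We use the Conic Duality Theorem [2] in the following form. If the semidefinite program $\min\{c^Tx:\mathcal Ax+b\succeq0\}$ is strictly feasible and bounded below, then $\min\{\mathrm{Tr}(b\xi):\mathcal A^*\xi=c,\ \xi\succeq0\}$ is solvable, and the two optimal values sum to zero. Here $*$ denotes the adjoint.

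After slack variables are removed, the dual of $(P)$ is the program $(D')$ of minimizing

$$\sum_i\mathrm{Tr}(d_i\alpha_i+2e_i^Tw_i)+\sum_l(\overline\rho_l\sigma_l^+-\underline\rho_l\sigma_l^-)+v\gamma$$

over $\alpha_i\in\mathbf S^{p_i}$, $w_i\in\mathbf L^{M,p_i}$, $\mu_i\in\mathbf S^M$ and reals $\sigma_l^\pm,\gamma\ge0$, subject to

$$\sum_i\mathrm{Tr}(\alpha_i)=1,\qquad\sum_i(D_i^*\alpha_i+2E_i^*w_i)\le0$$

and, with $\gamma_l=\gamma+\sigma_l^+-\sigma_l^-$,

$$\begin{pmatrix}\alpha_i&w_i^T\\ w_i&\mu_i\end{pmatrix}\succeq0\quad\forall i,\qquad\gamma_lI_{n_l}-\sum_{i,j}b_{lj}^T\mu_ib_{lj}\succeq0\quad\forall l. \tag{5}$$

The reduced dual $(D)$ of [1] omits the $\mu_i$ and replaces (5) by $Z_l\succeq0$ for all $l$. Here $Z_l$ is the matrix of the quadratic form

$$\sum_{i,j}\left[x_{ij}^T\alpha_ix_{ij}+2(b_{lj}u)^Tw_ix_{ij}\right]+\gamma_lu^Tu,\qquad x_{ij}\in\mathbf R^{p_i},\ u\in\mathbf R^{n_l}. \tag{6}$$

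**Proposition 4.2** *If $B$ has full row rank, the feasible set of $(D)$ is the projection of that of $(D')$. If $(P)$ is strictly feasible and bounded below, then $(D)$ is solvable, and*

$$\mathrm{Opt}(P)=\mathrm{Opt}(P^+)=-\mathrm{Opt}(D).$$

**Proof.** Assume (5). Evaluate its first matrix at $(x_{ij},b_{lj}u)$, sum over $i,j$, and add the value of its second matrix at $u$. The result is (6), so $Z_l\succeq0$.

Conversely, let all $Z_l\succeq0$, so that all $\alpha_i\succeq0$. Suppose $\alpha_ix=0$. The vector whose only nonzero component is $x_{ij}=x$ makes (6) vanish, so it lies in the kernel of $Z_l$. Thus $b_{lj}^Tw_ix=0$ for all $l,j$, and the rank condition gives $w_ix=0$. It follows that $w_i=y_i\alpha_i$ for some matrix $y_i$.

Put $\mu_i=y_i\alpha_iy_i^T$. The first matrix in (5) is then $[I,y_i^T]^T\alpha_i[I,y_i^T]\succeq0$. Substituting $x_{ij}=-y_i^Tb_{lj}u$ in (6) gives the second inequality in (5).

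Finally, strict feasibility of $(P)$ makes $B\Theta(t)B^T$ positive definite for some $t$, so $B$ has full row rank. The remaining assertions follow from conic duality and Theorem 3.1. ■

## 5 Recovering forces and displacements

The proof of Proposition 2.1 makes no reference to displacements, but they can be read off from it. Write $H=2\Pi-I$, where $\Pi$ is the orthogonal projector onto the column space of $X+V$. Then $2\Pi U=(X+V)R$ for some $R\in\mathbf L^{M,p}$. Since $Y^TU=0$ and $Y^TV=0$,

$$q=Y^THU=Y^T(X+V)R=\Theta B^TR.$$

With $\Theta=\Theta(t)$, the identity $Bq=F$ becomes $\mathcal Q(t)R=F$. The reflection therefore yields the elastic forces used in [1]. Solvability of the equilibrium equation, which is the starting point there, is a consequence here.
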